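# Regression with Arbitrary Questions: Which Feedback Escapes the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons between unlabeled points are known to remove the curse of dimensionality from the label complexity of nonparametric regression. We determine which other kinds of feedback have this effect. A *question* is any finite-valued rule, defined by polynomial inequalities, that is applied to the function values at $k$ points. We consider $s$-Hölder functions on $[0,1]^d$ with $s\le1$, given $m$ labels and noisy answers on a pool of $n$ points. Every question either leaves the minimax risk at $m^{-2s/(2s+d)}$ or, with a pool of polynomial size, brings it down to the $\widetilde O(m^{-2/3})$ of a perfect ranking. No question about two points does better. For questions defined by linear inequalities the classification is complete: up to logarithmic factors the minimax risk is
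$$m^{-2s/(2s+d)},\qquad m^{-2/3}+n^{-2s/d},\qquad\text{or}\qquad m^{-1}+n^{-2s/d},$$
and an explicit criterion says which. One polynomial-time algorithm attains the last two rates without being told what question was asked.

## 1. Introduction

Estimating an $s$-Hölder function of $d$ variables from $m$ noisy labels incurs a mean squared error of order $m^{-2s/(2s+d)}$. Xu, Balakrishnan, Singh and Dubrawski (2018) showed that, for $s\le1$, a ranking of $n$ unlabeled points changes this to $m^{-2/3}+n^{-2s/d}$, up to logarithms. They presented this as one case of a wider problem, that of measuring what cheap non-numerical feedback is worth. A comparison is only one of many things that an annotator can be asked.

**Example 1: Graded preferences.** An interface may offer the answers "about the same", "slightly better" and "much better". Do the extra options save labels, or can they undo the benefit of comparing?

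**Example 2: Similarity judgments.** Perceptual studies ask which of two items is closer to a third (Haghiri et al., 2019). The answers do not even say which direction of the scale is up.

**Example 3: Undocumented judgments.** A dataset may contain many recorded judgments but no precise record of the rule that produced them.

Since questions can be combined and modified freely, one might expect a large variety of rates. We show that there are very few.

### 1.1 Our Contributions

We divide questions into three types, called *blind*, *ordinal* and *cardinal* (Definition 1), and study the minimax risk $\mathfrak M(m,n;\Phi)$ of a question $\Phi$. For all questions defined by polynomial inequalities we prove the following.

- **A dichotomy.** A blind question does not improve the labels-only rate, however large $n$ is. Every other question gives risk $\widetilde O(m^{-2/3})$ once $n$ is a large enough power of $m$ (Theorems 2 and 3).
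- **A barrier for pairs.** No question about two points has risk $o(m^{-2/3})$ (Corollary 4). The plain comparison is thus label-optimal among all pairwise questions, up to logarithms.

For questions defined by linear inequalities we find the dependence on both sample sizes.

- **A trichotomy.** The risk is given by the table below, up to logarithms (Corollary 6). No intermediate rate occurs. With a cardinal question, a whole nonparametric function costs about as many labels as a single mean.
- **One algorithm.** The last two rates are attained by the same polynomial-time estimator. It needs a bound on the complexity of the question, but neither the question nor its type.

| Type | Minimax risk | Examples, for function values $a_1,\dots,a_k$ |
|---|---|---|
| Blind | $m^{-2s/(2s+d)}$ | rating on a finite scale; comparison that reports a tie when $\lvert a_1-a_2\rvert\le\tau$, $\tau>0$; which of $a_1,a_2$ is closer to an interior target |
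| Ordinal | $m^{-2/3}+n^{-2s/d}$ | comparison; graded comparison that always gives the sign; best of $k$; ranking of $k$ |
| Cardinal | $m^{-1}+n^{-2s/d}$ | is $\lvert a_1-a_2\rvert<\lvert a_1-a_3\rvert$; odd one out of three; is $a_1-a_2>a_3-a_4$ |

### 1.2 Related Work

The closest work is Xu et al. (2018), whose model we follow. Their Ranking-Regression algorithm applies isotonic regression along a ranking, so it needs feedback from which a ranking can be read. Comparisons have also been studied for classification (Kane et al., 2017; Xu et al., 2017) and for finitely many items under parametric noise (Shah et al., 2016). Recent work treats ranking and selection queries (Martín-Urcelay et al., 2026), PAC learning under a given family of queries (Hutton et al., 2026), and regression with pseudo-labels (Su et al., 2026). We know of no earlier classification of feedback rules by their regression rates.

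The distinction between ordinal and cardinal information comes from measurement theory (Krantz et al., 1971), where Narens (1981) and Alper (1987) restricted the possible scale types. The trichotomy of Peterzil and Starchenko (1998) for o-minimal structures is a related result in logic. These results concern exact identifiability. They suggested the form of our classification but are not used in the proofs.

For the triplet question, Kleindessner and von Luxburg (2014), Arias-Castro (2017) and Ellenberg and Jain (2019) show that noiseless answers determine a dense point set approximately, up to a similarity. Section 3 borrows repeated bisection from this literature, and from conjoint measurement the idea of building midpoints out of trade-offs. Our model selection step is the complexity regularization of Barron (1991).

Section 2 treats general questions, Section 3 treats linear ones, and Section 4 lists open problems. Full proofs are in the appendices.

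## 2. Nonparametric Regression with a General Question

### 2.1 Background and Problem Setup

The pool $X_1,\dots,X_n$ is drawn i.i.d. from a distribution $\mathbb P_X$ on $[0,1]^d$ whose density lies between $p_{\min}>0$ and $p_{\max}$. Fix $0<s\le1$ and $L,M>0$, and let $I=[-M,M]$. The unknown function belongs to
$$\mathcal F=\{f:[0,1]^d\to I\ :\ |f(x)-f(x')|\le L\|x-x'\|_2^s\ \text{ for all }x,x'\}.$$

A **question** is a map $\Phi:\mathbb R^k\to\mathcal Z$, with $\mathcal Z$ finite, whose value is determined by the signs ($-$, $0$ or $+$) of finitely many nonzero polynomials. It is **linear** if these polynomials have degree one. We assume $k\ge2$, since a question may ignore an argument. There are two sources of data.

1. **Labels.** We see $y_i=f(X_i)+\varepsilon_i$ for $i\le m$, with independent standard Gaussian noise. Here $2\le m\le n$.
2. **Answers.** For each ordered tuple $(x_1,\dots,x_k)$ of distinct pool points we see an element of $\mathcal Z$. It equals $\Phi(f(x_1),\dots,f(x_k))$ with probability at least $\frac12+\lambda$, where $\lambda>0$. Its law is otherwise an arbitrary function of the tuple. Given the pool, the answers and the label noise are mutually independent.

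The minimax risk is
$$\mathfrak M(m,n;\Phi)=\inf_{\widehat f}\ \sup\ \mathbb E\big(\widehat f(X)-f(X)\big)^2,$$
where $X\sim\mathbb P_X$ is a fresh point and the supremum is over $f\in\mathcal F$ and the laws of the answers. Constants $c,C>0$ may depend on $\Phi$ and the other fixed parameters, but not on $m$, $n$ or $f$.

We call a real number a *level*. A *test* $(j,u)$ consists of a slot $j\in[k]$ and *anchors* $u\in\mathbb R^{k-1}$. We write $\Phi(a\mid j,u)$ for the answer with $a$ in slot $j$ and $u$ in the other slots. Throughout, $J\subset I$ denotes a compact interval, which has positive length in the next two definitions. Levels $a,b\in J$ are *twins*, written $a\sim_Jb$, if
$$\Phi(a\mid j,u)=\Phi(b\mid j,u)\quad\text{for all }j\text{ and almost all }u\in J^{k-1}.$$
This is an equivalence relation.

**Definition 1.** A question is

- **blind** if some $J$ contains pairs of distinct twins that are arbitrarily close to each other;
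- **ordinal** if it is not blind and, for some $J$, it agrees almost everywhere on $J^k$ with a function of the ordering of its arguments;
- **cardinal** otherwise.

The entries of the table are easy to check. The first two blind questions are constant on $J^k$ for a suitable short $J$. For the third, levels placed symmetrically about the target are twins. In all the other examples, levels $a<b$ are told apart by anchors lying between them, so there are no distinct twins. The three cardinal examples change their answer inside a single ordering, in every cube $J^k$.

### 2.2 Upper Bounds for the Level-Set Regression Algorithm

Our estimator uses the answers to list polynomially many candidate sets, and uses the labels to choose a nested chain of them.

**Grid and table.** Set aside $\lfloor m/2\rfloor$ labeled points. Divide the cube into $B^d$ equal cells, with $B=\lfloor(c_1n/\log n)^{1/d}\rfloor$ for a small constant $c_1$. From the remaining points in each cell, pick one *node* and $k$ further disjoint batches of size $N_0=\lceil(k+1)\log n/(2\lambda^2)\rceil$. If this is impossible, output $0$. The nodes form a connected graph $\mathcal G$, in which two nodes are neighbors when their cells share a face.

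For nodes $x_1,\dots,x_k$ and a slot $j$, the *entry* $T_j(x_1,\dots,x_k)$ is the most frequent answer among $N_0$ tuples. The $\nu$-th tuple has $x_j$ itself in slot $j$. In each slot $i\ne j$ it has the $\nu$-th point of the $i$-th batch of the cell of $x_i$. Fixing $j$ and the nodes in the other slots gives a *column*, which assigns an entry to every node.

**Set decoder.** This procedure takes the following *advice*:

- at most $K$ columns, whose entries at a node form its *color*;
- sets of colors $\mathcal C_1,\dots,\mathcal C_r$, with $r\le K$;
- two integers $i_0,l\in[r]$.

It descends a fixed spanning tree of $\mathcal G$, starting in state $i_0$ at the root. A child of a node in state $i$ gets state $i+1$ if $i<r$ and its color is in $\mathcal C_{i+1}$. Failing that, it gets state $i-1$ if $i>1$ and its color is in $\mathcal C_{i-1}$. Otherwise it gets state $i$. The output is the set of nodes with state greater than $l$.

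> **Algorithm 1: Level-Set Regression (LSR)**
>
> *Input:* the pool, labels, answers and an integer $K$.
>
> 1. Build the grid and the table.
> 2. Let $\mathcal A$ consist of $\emptyset$, $\mathcal G$ and the outputs of the set decoder on all possible advice.
> 3. Let $\mathcal H$ consist of the constants in $I\cap n^{-1}\mathbb Z$ and, if $k\ge3$, the outputs of the ruler decoder of Section 3 on all possible advice.
> 4. Consider all chains $\mathcal G=A_0\supsetneq\dots\supsetneq A_N=\emptyset$ in $\mathcal A$ and all $h_1,\dots,h_N\in\mathcal H$. Each choice defines a function $g$ that equals $h_i$ on the *layer* $A_{i-1}\setminus A_i$ and is constant on cells.
>
> *Output:* the $g$ minimizing $\sum_i(y_i-g(X_i))^2+4N\log(2|\mathcal A||\mathcal H|)$, where the sum is over the points set aside.

For fixed $k$, $K$ and $\mathcal Z$, both dictionaries have polynomial size and are built in polynomial time. The objective is additive over layers, so minimizing it is a shortest-path problem in the inclusion order on $\mathcal A$.

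**Theorem 2.** *Suppose that $\Phi$ is not blind. There is $\theta\ge1$ such that LSR, run with any fixed $K\ge K_0$, satisfies*
$$\mathbb E\big(\widehat f(X)-f(X)\big)^2\le C\Big(\frac{\log n}{m}\Big)^{2/3}+C\Big(\frac{\log n}{n}\Big)^{2s/(\theta d)}.$$
*If $\Phi$ is linear, one can take $\theta=1$. The number $K_0$ depends only on $k$ and on the number and degrees of the polynomials defining $\Phi$.*

**Remarks:** (1) LSR uses $K,M,\lambda$ and $p_{\min}$. It does not use $\Phi$, $s$ or $L$.

(2) Unlabeled points can be discarded, so for very large $n$ the bound becomes $C(\log m/m)^{2/3}$.

(3) For noisy comparisons, Corollary 8 of Xu et al. (2018) has an additional term of order $n^{-1/2}$, which matters when $d<4s$. On the cube, Theorem 2 removes it.

**Proof Sketch.** We show that every superlevel set of $f$ is approximated by a member of $\mathcal A$. A bounded number of tests distinguishes a suitable level from everything except its twins. Twins cannot be distinguished at all, but $f$ is continuous, so a walk through the grid can keep track of where it is by noting when it passes certain milestone levels. Because the twin relation is transitive and has bounded classes, a bounded number of milestones suffices, whatever the range of $f$. Quantifier elimination turns this qualitative statement into a polynomial bound on the grid resolution, and into a linear bound for linear questions. A chain of $O(1/\delta)$ such sets then gives risk $O(\delta^2+\log n/(m\delta))$. ∎

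### 2.3 Lower Bounds

**Theorem 3.** *The following hold even if $\Phi$ is known and the answers are noiseless.*

1. *Every question has $\mathfrak M(m,n;\Phi)\ge c\,(m^{-1}+n^{-2s/d})$.*
2. *Every ordinal question has $\mathfrak M(m,n;\Phi)\ge c\,m^{-2/3}$.*
3. *Every blind question has $\mathfrak M(m,n;\Phi)\ge c\,m^{-2s/(2s+d)}$.*

The last bound is attained by standard estimators that ignore the answers (Györfi et al., 2002).

**Proof Sketch.** The terms $n^{-2s/d}$ and $m^{-2/3}$ follow the constructions of Xu et al. (2018). For a blind question, we show that two Lipschitz branches of twins leave a common level. A bump can follow either branch without changing any answer, so only the labels can reveal which branch it took. ∎

**Corollary 4.** *If $k=2$, then $\Phi$ is blind or ordinal. Hence $\mathfrak M(m,n;\Phi)\ge c\,m^{-2/3}$ for all $n$.*

**Proof.** Write each defining polynomial as $(a_1-a_2)^e\widetilde P$, where $\widetilde P$ does not vanish identically on the diagonal. Near a diagonal point at which no $\widetilde P$ vanishes, $\Phi$ depends only on the sign of $a_1-a_2$. Now apply Theorem 3, noting that $2s/(2s+d)\le2/3$. ∎

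## 3. Regression with Linear Questions

### 3.1 Algorithm and Analysis

A cardinal question allows us to replace the constants on the layers by accurate local copies of $f$.

**Ruler decoder.** The advice consists of

- a renumbering of the slots, and fixed nodes for slots $4,\dots,k$;
- sets $G_0,\dots,G_3$, each a difference of two members of $\mathcal A$;
- three nodes $e_\beta$, indexed by $\beta\in\{-\frac32,0,\frac32\}$;
- two numbers $\widehat t,\widehat\sigma\in I\cap n^{-1}\mathbb Z$.

Call a triple in $G_1\times G_2\times G_3$ *balanced* if replacing one of its nodes by some neighbor changes its entry $T_1$. A *successor* of $x\in G_0$ is a pair $(\beta,x^+)$ with $x^+\in G_0$ such that, for some $x_2,x_2',x_3,x_3'$, the four triples
$$(e_\beta,x_2,x_3),\quad(x,x_2',x_3),\quad(x,x_2,x_3'),\quad(x^+,x_2',x_3')\tag{1}$$
are balanced. Starting from $x$, the decoder takes successors $H=\lceil\log_2n\rceil$ times and records their digits $\beta_1,\dots,\beta_H$. It outputs $h(x)=\widehat t+\widehat\sigma\sum_{i\le H}2^{-i}\beta_i$, clipped to $I$. It outputs $0$ outside $G_0$ and wherever the search fails.

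**Theorem 5.** *If $\Phi$ is linear and cardinal, then LSR, run with any fixed $K\ge K_0$, satisfies*
$$\mathbb E\big(\widehat f(X)-f(X)\big)^2\le C\,\frac{\log^2n}{m}+C\Big(\frac{\log n}{n}\Big)^{2s/d}.$$

**Proof Sketch.** Near all but finitely many levels, the answer changes across a hyperplane that involves at least three slots. A balanced triple lies close to this hyperplane. Combining the four triples in (1) cancels the auxiliary nodes and shows that $f(x)$ is nearly the midpoint of $f(e_\beta)$ and $f(x^+)$. Iterating reads off the digits of $f(x)$, and the errors decay geometrically. One ruler covers a band of levels whose width is proportional to its distance from the exceptional levels and from the ends of the range. Therefore $O(\log n)$ layers suffice. ∎

### 3.2 The Trichotomy

Theorems 2, 3 and 5 together give the following.

**Corollary 6.** *For every linear question, up to constants and powers of $\log n$,*
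$$\mathfrak M(m,n;\Phi)\asymp\begin{cases}m^{-2s/(2s+d)}&\text{if }\Phi\text{ is blind},\\ m^{-2/3}+n^{-2s/d}&\text{if }\Phi\text{ is ordinal},\\ m^{-1}+n^{-2s/d}&\text{if }\Phi\text{ is cardinal}.\end{cases}$$

By Corollary 4 and the triplet example, three is the smallest number of points per question that gives the parametric label rate.

## 4. Discussion

The escape from the curse of dimensionality found by Xu et al. (2018) is not special to comparisons. Among the questions considered here, it occurs exactly when the feedback can tell nearby values apart. Several problems remain.

**Curved cardinal questions:** For a cardinal question that is not linear, we place the label rate between $m^{-1}$ and $\widetilde O(m^{-2/3})$. We expect the former but have not proved it. We also do not determine the best exponent of $n$ for nonlinear questions.

**Functions with a known range:** Blindness is a worst-case property. An indifference band hides functions that vary by less than its width, although it may be informative about functions that vary more. A classification for a fixed range would have to use the behavior of $\Phi$ far from the diagonal.

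**Computation and active queries:** The exponent in the running time of LSR is large, and the table uses on the order of $n^k$ answers up to logarithms. Practical versions, and versions that choose their queries, are open. Our proofs also rely on the connectedness of the domain.

## Appendix A. Detailed Proofs

The standard facts (S1)–(S4) and Lemmas 12 and 13 are stated in Appendix B.

### A.1 Proof of Theorem 2

The loss is at most $4M^2$, so we may assume that $n$ is large. Put
$$\rho=L(2\sqrt d/B)^s\asymp(\log n/n)^{s/d}.$$
Then $f$ varies by at most $\rho$ on the union of two neighboring closed cells, and $1/n\le C\rho$.

Let $\mathcal E_0$ be the event that the table can be built and that every entry whose $N_0$ tuples share the same correct answer equals that answer. Each cell receives at least $p_{\min}\log n/(2c_1)$ points in expectation. For small $c_1$, a Chernoff bound shows that all cells have $kN_0+1$ points with probability at least $1-1/n$. By Hoeffding's inequality, each of the at most $kn^k$ entries violates the second condition with probability at most $e^{-2\lambda^2N_0}\le n^{-k-1}$. Thus $\mathbb P(\mathcal E_0^c)\le(k+1)/n$, which contributes $O(1/m)$ to the risk. We work on $\mathcal E_0$ from now on.

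The labeled points set aside are independent of the table. Give a chain with $N$ layers the weight $N\log(2|\mathcal A||\mathcal H|)=O(N\log n)$. There are at most $(|\mathcal A||\mathcal H|)^N$ choices with $N$ layers, so Lemma 12 applies. If some choice with at most $N$ layers is within $\epsilon$ of $f$ at all nodes, the conditional risk is therefore at most
$$C\Big(\epsilon^2+\rho^2+\frac{N\log n}{m}\Big).\tag{2}$$

The main step is the following lemma, in which all sets are sets of nodes.

**Lemma 7.** *Suppose that $\Phi$ is not blind. There are $c_0,\delta_0>0$ and $\theta\ge1$, with $\theta=1$ for linear $\Phi$, such that the following holds. If $\delta\le\delta_0$ and $\rho\le c_0\delta^\theta$, then for every $t\in\mathbb R$ some $A(t)\in\mathcal A$ satisfies*
$$\{f\ge t+\delta\}\subset A(t)\subset\{f\ge t-\delta\}.$$

Let $J=[p,q]$ be the range of $f$. Take levels $\tau_0=p-\delta<\tau_1<\cdots$ with gaps at least $2\delta$, stopping at the first $\tau_N>q+\delta$. The sets $A(\tau_i)$ decrease from $\mathcal G$ to $\emptyset$, and
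$$\tau_{i-1}-\delta\le f\le\tau_i+\delta\quad\text{on }A(\tau_{i-1})\setminus A(\tau_i).\tag{3}$$
After empty layers are dropped, this is one of the chains considered by LSR.

Choose $\delta=\max\{(\rho/c_0)^{1/\theta},(\log n/m)^{1/3}\}$. If $\delta>\delta_0$, the theorem is trivial. Otherwise use gaps $2\delta$ and a constant on each layer. Then $N=O(1/\delta)$ and $\epsilon+\rho=O(\delta)$, so (2) is $O(\delta^2)$. This proves the theorem. ∎

We prove Lemma 7 through three statements that concern $\Phi$ alone. The constants $K_0,K_1,K_2,K_3$ depend only on $k$ and on the number and degrees of the defining polynomials.

#### A.1.1 Twins are sparse

**Lemma 8.** *Suppose that all classes of $\sim_J$ are finite. Then the set $\{(a,b):a<b,\ a\sim_Jb\}$ is a finite union of points and graphs of continuous, strictly monotone semialgebraic functions on open intervals. Moreover, any family of pairwise disjoint intervals $[a,b]$ with $a<b$ and $a\sim_Jb$ has at most $K_1$ members.*

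**Proof.** By (S1), the twin relation is semialgebraic jointly in $a$, $b$, the endpoints of $J$ and the coefficients of the defining polynomials. By (S2), finite classes have at most $K_2$ elements. Apply (S2) to the functions that send $a$ to its $i$-th twin above $a$. None is constant on an interval, because classes are finite. This gives the stated decomposition, with at most $K_3$ pieces.

Suppose that $a_1<b_1<\dots<a_N<b_N$, where $N\ge2$ and all the pairs $(a_i,b_i)$ lie on the graph of one piece $\varphi$. Then $\varphi$ is increasing. Set $x_1=a_1$ and $x_{i+1}=\varphi(x_i)$. If $a_1\le x_i\le a_i$ and $i<N$, then $x_i<x_{i+1}\le b_i<a_{i+1}$. By induction, $x_1<\dots<x_N$ are well defined, and by transitivity they lie in one class. Hence $N\le K_2$, and we can take $K_1=K_2K_3$. ∎

#### A.1.2 Isolating one level

We say that a family of tests *separates $t$ from a set $F$ with margin $\omega$* if the following holds. Whenever $|a-t|\le\omega$ and $\operatorname{dist}(b,F)\le\omega$, the family contains a test $(j,u)$ such that $\Phi(a\mid j,\cdot)$ and $\Phi(b\mid j,\cdot)$ are two different constants on the cube $\|u'-u\|_\infty\le\omega$. Let $P$ be the product of the defining polynomials. The question $\Phi$ is constant on every connected subset of $\{P\ne0\}$.

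**Lemma 9.** *Suppose that $\Phi$ is not blind and that $J$ has positive length. There is a dense set of levels $t$ in the interior of $J$, called probes, with the following property. If $F\subset J$ is compact and contains no $b\sim_Jt$, then at most $3\deg P+2$ tests, with anchors interior to $J$, separate $t$ from $F$ with positive margin.*

**Proof.** *Step 1: separation from a single level.* Fix a level $b$ and a slot $j$. Write each defining polynomial as $(a_j-b)^e\widetilde P$, where $\widetilde P$ does not vanish identically on $\{a_j=b\}$. For almost every $u$, no $\widetilde P$ vanishes at the point with $b$ in slot $j$ and $u$ elsewhere. Near that point, $\Phi$ depends only on the sign of $a_j-b$. The three signs define three *profiles* of $b$, which are functions of the test defined almost everywhere.

Call $b$ *flat* if $e>0$ for some polynomial and some slot. There are finitely many flat levels, and the three profiles of any other level coincide. Call $t\in J$ *special* if $\Phi(t\mid\cdot)$ agrees with a profile of a flat level at almost all tests with anchors in $J$. Flat levels in $J$ are special. The levels that match a given profile are twins of each other, and twin classes are finite because $\Phi$ is not blind. So there are finitely many special levels.

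Let $t$ be non-special and let $b\in J$ satisfy $b\not\sim_Jt$. Each profile of $b$ differs from that of $t$ on a set of tests of positive measure. From each of these three sets choose a test with interior anchors, avoiding the null sets above for both $b$ and $t$. These three tests separate $t$ from a neighborhood of $b$ with positive margin.

*Step 2: finding a probe.* Let $U\subset J$ be an open interval without special levels. It suffices to find a probe in $U$. Choose non-twins $a<a'$ in $U$. For some slot $j$, their answers differ on an open set of anchors interior to $J$. Write $P(b,u)$ for $P$ with $b$ in slot $j$.

By (S3), and since $a,a'$ are not flat, this open set contains a box on which $P(a,u)P(a',u)\ne0$ and the real roots of $P(\cdot,u)$ are $C^1$ functions $g_1<\dots<g_e$. The answer is constant on each band between consecutive graphs, and on the two outer bands. Hence some $g=g_i$ with values in $(a,a')$ has different answers on its two sides.

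The function $g$ is not constant, because $U$ contains no flat level. Choose $u$ with $\nabla g(u)\ne0$ and put $t=g(u)$. For all small $\zeta>0$, the anchors $u^\pm=u\pm\zeta\nabla g(u)$ place $t$ in the two bands adjacent to $g$. Thus
$$P(t,u^\pm)\ne0,\qquad\Phi(t\mid j,u^+)\ne\Phi(t\mid j,u^-).$$

*Step 3: separation from $F$.* The set $F$ contains at most $\deg P$ roots of $P(\cdot,u)$. By Step 1, three tests per root separate $t$ from open neighborhoods of these roots. The remainder $F'$ of $F$ is compact and $P(b,u)\ne0$ on it. So there is $\omega_0>0$ such that $\Phi$ is constant on the cube of radius $2\omega_0$ about $(b,u)$, for every $b\in F'$.

Take $u^\pm$ within $\omega_0$ of $u$. Levels near $F'$ receive the same answer at $(j,u^+)$ and $(j,u^-)$, while levels near $t$ receive different answers. All these answers are stable under a small uniform perturbation of the anchors. Hence the two tests separate $t$ from $F'$ with positive margin. ∎

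#### A.1.3 Milestones

**Lemma 10.** *Suppose that $\Phi$ is not blind. There are $K_0$, $c_0,\delta_0>0$ and $\theta\ge1$, with $\theta=1$ for linear $\Phi$, such that the following holds. Let $\delta\le\delta_0$, $0<\omega\le c_0\delta^\theta$, $J=[p,q]\subset I$ and $p+\delta\le t\le q-\delta$. Then there are levels $p=t_0<t_1<\dots<t_r<t_{r+1}=q$ with $r\le K_0$, and at most $K_0$ tests with anchors in $J$, such that:*

*(a) consecutive levels differ by more than $\omega$, and $t-\delta<t_l<t_{l+1}<t+\delta$ for some $1\le l<r$;*

*(b) for $1\le i<r$, the tests separate $t_{i+1}$ from $[t_{i-1},t_i]$, and $t_i$ from $[t_{i+1},t_{i+2}]$, with margin $\omega$.*

**Proof.** First fix $\delta\in(0,M)$ and $(p,q,t)$, and choose two probes in $(t-\delta,t+\delta)$. Call a finite set of probes $t_1<\dots<t_r$ *admissible* if it contains these two and no window $[t_{i-1},t_{i+1}]$, $1\le i\le r$, contains two distinct twins. Since $\Phi$ is not blind, every sufficiently fine set containing the two probes is admissible.

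Take an admissible set that is minimal under inclusion. Suppose that $2\le i\le r-1$ and that $t_i$ is not one of the two chosen probes. Deleting $t_i$ destroys admissibility, so $[t_{i-2},t_{i+2}]$ contains distinct twins. These intervals are disjoint for indices in one residue class modulo 5. Lemma 8 gives $r\le5K_1+4$. By Lemma 9, (a) and (b) hold for some $\omega>0$, with
$$K_0=2(5K_1+4)(3\deg P+2).$$

The same $t_1,\dots,t_r$ and tests work with margin $\omega/2$ for all nearby triples $(p,q,t)$. The allowed triples form a compact set. Hence, for fixed $\delta$, one positive margin works for all of them.

Let $\omega^*(\delta)>0$ be the supremum of such margins in $(0,1]$. Every smaller margin also works. Since the numbers of levels and tests are bounded, the assertion that $\omega$ works for $\delta$ is a first-order formula. Its only ingredients are linear inequalities and the sets $\Phi^{-1}(z)$, $z\in\mathcal Z$. By (S1), $\omega^*$ is semialgebraic, and it is semilinear if $\Phi$ is linear. The lemma now follows from (S4). ∎

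#### A.1.4 Proof of Lemma 7

Let $J=[p,q]$ be the range of $f$. If $t<p+\delta$, take $A(t)=\mathcal G$. Otherwise, if $t>q-\delta$, take $A(t)=\emptyset$. In the remaining case apply Lemma 10 with $\omega=\rho$.

Every anchor is a value of $f$. Replace it by the node of a cell in which that value is attained. This turns each test into a column, and the tuples behind the column have anchor values within $\rho$ of those of the test. Let $\mathcal C_i$ be the set of colors of the nodes with $|f-t_i|\le\rho$. By (b) and the definition of $\mathcal E_0$, for $1\le i<r$:

- a node with color in $\mathcal C_{i+1}$ has value at distance greater than $\rho$ from $[t_{i-1},t_i]$;
- a node with color in $\mathcal C_i$ has value at distance greater than $\rho$ from $[t_{i+1},t_{i+2}]$.

We claim that every node $x$ in state $i$ satisfies
$$f(x)>t_{i-1}\ \text{ if }i>1,\qquad f(x)<t_{i+1}\ \text{ if }i<r.\tag{4}$$
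Choose $i_0$ so that this holds at the root. Let $x$ be a child of a node in state $i$ that satisfies (4). Then $f(x)$ is within $\rho$ of $[t_{i-1},t_{i+1}]$.

If the state moves up, the first item gives $t_i<f(x)\le t_{i+1}+\rho<t_{i+2}$, which is (4) for state $i+1$. A move down is symmetric. If the state is unchanged and $i<r$, the color of $x$ is not in $\mathcal C_{i+1}$, so $|f(x)-t_{i+1}|>\rho$ and therefore $f(x)<t_{i+1}$. The lower inequality follows in the same way. This proves (4).

By (4) and (a), nodes with state greater than $l$ have $f>t_l>t-\delta$. All other nodes have $f<t_{l+1}<t+\delta$. ∎

### A.2 Proof of Theorem 3

All answers in this proof are noiseless. When $1/h$ is an integer, divide $[0,1]^d$ into cubes of side $h$, and on each cube $Q$ put
$$\psi(x)=c_2h^{s-1}\operatorname{dist}(x,\partial Q)\le c_2h^s.$$
Let $\alpha_0,\alpha_1:[0,c_2]\to I$ be 1-Lipschitz, with $\alpha_1(u)-\alpha_0(u)=u$. Given one bit $\sigma_Q$ per cube, define $f_\sigma=\alpha_{\sigma_Q}\circ\psi$ on $Q$.

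The difference $|f_\sigma(x)-f_\sigma(x')|$ is at most $|\psi(x)-\psi(x')|$ within a cube, and at most $\psi(x)+\psi(x')$ across cubes. In both cases it is at most $c_2h^{s-1}\min\{\|x-x'\|_2,h\}$. Thus $f_\sigma\in\mathcal F$ if $c_2\le L$. Flipping one bit changes $f_\sigma$ by a squared $L^2(\mathbb P_X)$ distance of order $h^{2s+d}$.

**Part 1.** Take $\alpha_0=0$, $\alpha_1(u)=u$, $h=1/\lceil(2n)^{1/d}\rceil$ and uniformly random bits. At least half of the cubes contain no pool point, and their bits are independent of the data. The Bayes risk is therefore at least $ch^{2s}$, which is of order $n^{-2s/d}$.

Next, $t\mapsto\Phi(t,\dots,t)$ is constant on some interval in $I$. Two constant functions in that interval, at distance $c/\sqrt m$, give identical answers. Lemma 13 with $N=1$ yields the bound $c/m$.

**Part 2.** Let $J=[p,q]$ be as in Definition 1 and let $h=1/\lceil m^{1/3}\rceil$. When the first coordinate $x_1$ lies in the $i$-th interval of length $h$, put
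$$f_\sigma(x)=p+c_2\big(x_1+\tfrac12\sigma_i\operatorname{dist}(x_1,h\mathbb Z)\big).$$
For small $c_2$, these functions lie in $\mathcal F$ and take values in $J$. They increase in $x_1$ with slope at least $c_2/2$, so $f_\sigma(X)$ has a density. Almost surely, every answer is therefore a function of the ordering of the first coordinates, and does not depend on $\sigma$. Lemma 13 with $N=1/h$ and $\Delta=h^3$ gives the bound $cm^{-2/3}$.

**Part 3.** Let $J$ witness blindness. We first find strictly monotone semialgebraic $\alpha_0,\alpha_1$ as above, for a small $c_2$, such that $\alpha_0(u)\sim_J\alpha_1(u)$ for all $u$.

If some twin class is infinite, it contains an interval by (S2). Take $\alpha_0(u)=t-u/2$ and $\alpha_1(u)=t+u/2$, where $t$ is the midpoint of that interval.

Otherwise Lemma 8 applies. On one of its graphs $\varphi$, the positive continuous function $\varphi(a)-a$ tends to zero at an endpoint $t$ of the domain. If $\varphi$ were increasing, the intervals $[a,\varphi(a)]$ would shrink to $t$ without containing it. Infinitely many of them would then be disjoint, contrary to Lemma 8. So $\varphi$ is decreasing.

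Let $\alpha_0$ be the inverse of $a\mapsto\varphi(a)-a$, let $\alpha_1=\varphi\circ\alpha_0$, and set $\alpha_0(0)=\alpha_1(0)=t$. Then $\alpha_0$ is strictly decreasing, $\alpha_1$ is strictly increasing and $\alpha_1(u)-\alpha_0(u)=u$. In particular, both are 1-Lipschitz.

Now form $f_\sigma$ with $h=1/\lceil m^{1/(2s+d)}\rceil$. The variable $\psi(X)$ has a density, and by (S2) so does $f_\sigma(X)$. At every point, $f_\sigma$ and $f_{\sigma'}$ take twin values. In a tuple of independent points, replace $f_\sigma$ by $f_{\sigma'}$ one slot at a time. At each step the other slots are independent of the changing one and have a density on $J^{k-1}$. By the definition of twins, the answer is almost surely unchanged.

So the answers do not depend on $\sigma$. Lemma 13 with $N=h^{-d}$ and $\Delta=h^{2s+d}$ completes the proof. ∎

### A.3 Proof of Theorem 5

We keep the notation of A.1 and work on $\mathcal E_0$. Put $\delta=\rho/c_0$. We may assume that $\delta\le\delta_0$, so Lemma 7 applies.

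**Lemma 11.** *Let $\Phi$ be linear and cardinal. There are a finite set $S$ and constants $\eta\in(0,1)$ and $C_1$ with the following property. Let $D(t)$ be the distance from $t$ to $S\cup(\mathbb R\setminus J)$, where $J$ is the range of $f$. If $D(t)\ge C_1\rho$, then some $h\in\mathcal H$ satisfies $|h-f|\le C\rho$ at every node with $|f-t|\le\eta D(t)$.*

Use the chain in (3) with
$$\tau_{i+1}=\tau_i+\max\{C_2\rho,\ \eta D(\tau_i)/2\},\qquad C_2=\max\{2/c_0,\ C_1\}.$$
If the maximum is attained by the first term, a constant approximates $f$ within $C\rho$ on the corresponding layer. Otherwise $D(\tau_i)\ge C_1\rho$, the layer lies in $\{|f-\tau_i|\le\eta D(\tau_i)\}$, and Lemma 11 supplies the approximation.

There are $O(1)$ steps of the first kind near each point of $S\cup\{p,q\}$. Between two consecutive such points, steps of the second kind multiply $D$ first by $1+\eta/2$ and then by $1-\eta/2$, apart from one step across the midpoint. Hence $N=O(\log n)$. The theorem follows from (2). ∎

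#### A.3.1 Proof of Lemma 11

*Step 1: a hyperplane involving three slots.* Scale the affine forms defining $\Phi$ so that their linear coefficients have $\ell_1$ norm one. Write $\mathbf 1=(1,\dots,1)$. Call a form a *contrast* if it vanishes on the whole diagonal. Let $S$ consist of $\pm M$ and the roots of $t\mapsto\ell(t\mathbf 1)$ for the other forms $\ell$. There is $\kappa\in(0,1]$ such that these other forms satisfy $|\ell(t\mathbf 1)|\ge\kappa\operatorname{dist}(t,S)$ for all $t\in I$.

Fix a component $V$ of $I\setminus S$. Freezing the non-contrasts at their signs on $V\mathbf 1$ gives a rule $\Phi_V$ that depends only on the signs of the contrasts. It agrees with $\Phi$ near $V\mathbf 1$, and it is invariant under positive scaling and under translation along $\mathbf 1$.

Since $\Phi$ is cardinal, $\Phi_V$ is not almost everywhere constant on some open cone $\{a_{\pi(1)}<\dots<a_{\pi(k)}\}$. Follow a generic segment in this cone between two points with different answers. It contains a point $w$ that lies on exactly one of the contrast hyperplanes, say $\{\gamma=0\}$, with different answers on the two sides.

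The coefficients of $\gamma$ sum to zero, and $\gamma$ is not a multiple of any $a_i-a_j$, because the coordinates of $w$ are distinct. So $\gamma$ has at least three nonzero coefficients. Renumber the slots so that these include $\gamma_1,\gamma_2,\gamma_3$. Translate and scale so that $w_1=0$ and $\|w\|_\infty\le\kappa/2$.

Choose $\mu>0$ so that $3\mu<\kappa/2$ and $3\mu<|\ell(w)|$ for all contrasts $\ell\ne\pm\gamma$. Let $t\in V$, $D=D(t)>0$ and $v=t\mathbf 1+Dw$. The cube $W$ of radius $3\mu D$ about $v$ lies in $J^k$, and no form other than $\pm\gamma$ vanishes on it. Thus, on $W$, the question takes one value $z_+$ where $\gamma>0$ and a different value $z_-$ where $\gamma<0$.

*Step 2: the advice.* Put
$$R=\frac{\mu D}{40}\min_{i\le3}|\gamma_i|,\qquad\xi_i(x)=\gamma_i\big(f(x)-v_i\big)\quad(i=1,2,3).$$
There are finitely many components $V$, so by choosing $C_1$ large we can make $R/\rho$ exceed any fixed constant. In particular, we assume $R\ge60\rho$. Lemma 7 then provides differences of members of $\mathcal A$ such that
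$$\{|\xi_1|\le0.9R\}\subset G_0\subset\{|\xi_1|\le R\},$$
$$\{|f-v_i|\le\mu D\}\subset G_i\subset\{|f-v_i|\le2\mu D\}\quad(i=1,2,3).$$
Every node with $|\xi_i|\le40R$ lies in $G_i$. Since $W\subset J^k$, every number in $[-40R,40R]$ is within $\rho$ of the value of $\xi_i$ at some node. Choose $e_\beta$ with $|\xi_1(e_\beta)-\beta R|\le\rho$. For $i\ge4$, choose the node of a cell in which $f$ attains $v_i$.

*Step 3: balanced triples.* For a triple of nodes, write $\Xi=\xi_1+\xi_2+\xi_3$, with each term evaluated at the corresponding node. Suppose that the $i$-th node is in $G_i$ or is adjacent to it, for $i=1,2,3$. All the tuples behind the entry $T_1$ then have values in $W$, and on them $|\gamma-\Xi|\le\rho$. Hence the entry is $z_+$ if $\Xi>\rho$ and $z_-$ if $\Xi<-\rho$. Replacing a node by a neighbor changes $\Xi$ by at most $\rho$. This has two consequences.

(i) Every balanced triple has $|\Xi|\le2\rho$.

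(ii) Any nodes in two of the three slots, each with $|\xi_i|\le10R$, can be completed to a balanced triple.

Claim (i) is immediate. For (ii), some choice of the remaining node gives $\Xi<-\rho$ and another gives $\Xi>\rho$. Join them by a path in $\mathcal G$, and take a minimal subpath whose ends still satisfy these two inequalities. Along it $|\Xi|\le2\rho$, so the moving node has $|\xi_i|\le20R+2\rho$ and stays in $G_i$. The entries at the two ends differ, so the entry changes along some edge.

*Step 4: reading the digits.* In (1), add the values of $\Xi$ for the two middle triples and subtract those for the two outer ones. The terms $\xi_2$ and $\xi_3$ cancel. By (i), any four balanced triples of this form satisfy
$$|2\xi_1(x)-\beta R-\xi_1(x^+)|\le9\rho.\tag{5}$$

Every $x\in G_0$ has a successor. To see this, choose $\beta$ with $|2\xi_1(x)-\beta R|\le\frac34R$, and choose $x_2$ with $|\xi_2(x_2)|\le\rho$. Apply (ii) four times to obtain $x_3$, $x_2'$, $x_3'$ and $x^+$, in this order. These applications are legitimate, because (i) gives
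$$|\xi_3(x_3)|\le1.5R+4\rho,\qquad|\xi_2(x_2')|\le2.5R+6\rho,\qquad|\xi_3(x_3')|\le R+3\rho.$$
By (5), $|\xi_1(x^+)|\le\frac34R+9\rho\le0.9R$, so $x^+\in G_0$.

The search therefore never fails. Whichever successors the decoder selects, iterating (5) gives
$$\Big|\xi_1(x)-R\sum_{i\le H}2^{-i}\beta_i\Big|\le9\rho+2^{-H}R\le C\rho.$$
Finally, $f(x)=t+\xi_1(x)/\gamma_1$. Take $\widehat t$ and $\widehat\sigma$ within $1/n$ of $t$ and $R/\gamma_1$, both of which lie in $I$. The output is then within $C\rho$ of $f$ on $G_0$. Since $|\gamma_1|\le1$, the set $G_0$ contains $\{|f-t|\le0.9R\}$. The lemma follows, with $\eta$ equal to the least value of $0.9R/D$ over the components $V$. ∎

## Appendix B. Auxiliary Technical Results

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and *semilinear* if these can be taken to have degree one. A function has either property if its graph does. We use the following standard facts (van den Dries, 1998; Bochnak et al., 1998).

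- **(S1)** Both classes are closed under Boolean operations and quantification over real variables. A semialgebraic set is Lebesgue null exactly when its interior is empty.
- **(S2)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. The domain of a semialgebraic function of one variable splits into finitely many points and open intervals, on each of which the function is constant or is $C^1$ with nonvanishing derivative. In a semialgebraic family, the number of pieces is bounded uniformly in the parameters.
- **(S3)** If $P(a,u)$ is a nonzero polynomial, every nonempty open set of $u$ contains an open box on which the real roots of $P(\cdot,u)$ are given by finitely many $C^1$ functions $g_1<\dots<g_e$.
- **(S4)** A positive semialgebraic function on $(0,\delta_1)$ is at least $c\delta^\theta$ near zero, for some $c>0$ and $\theta\ge1$. A semilinear function is affine near zero, so in that case one can take $\theta=1$.

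The next lemma is a version of the bound of Barron (1991). The norm is that of $L^2(\mathbb P_X)$.

**Lemma 12.** *Consider a finite family of functions $g$ with values in $I$, with weights satisfying $\sum_ge^{-w(g)}\le1$. Let $\widehat g$ minimize $\sum_{i\le m'}(y_i-g(X_i))^2+4w(g)$ on $m'$ independent labeled points. Then*
$$\mathbb E\|\widehat g-f\|^2\le C\min_g\Big(\|g-f\|^2+\frac{w(g)}{m'}\Big).$$

**Proof.** Let $\Lambda_g=\frac14\sum_i\big[(y_i-g(X_i))^2-\varepsilon_i^2\big]$. Given the design points,
$$\mathbb E\,e^{-\Lambda_g}=\prod_i e^{-(g-f)^2(X_i)/8}.$$
For some $c>0$ we have $e^{-x/8}\le1-cx$ on $[0,4M^2]$. Hence $\mathbb Ee^{-\Lambda_g}\le e^{-cm'\|g-f\|^2}$, and so
$$\mathbb E\sum_g\exp\big(cm'\|g-f\|^2-\Lambda_g-w(g)\big)\le1.$$
Keep only the term $\widehat g$ and apply Jensen's inequality. For every $g$ this gives
$$cm'\,\mathbb E\|\widehat g-f\|^2\le\mathbb E[\Lambda_{\widehat g}+w(\widehat g)]\le\mathbb E\Lambda_g+w(g)=\frac{m'}4\|g-f\|^2+w(g).\qquad∎$$

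The last result is Assouad's lemma (Tsybakov, 2009, Theorem 2.12), specialized to our model.

**Lemma 13.** *Let $f_\sigma\in\mathcal F$ for $\sigma\in\{0,1\}^N$, and suppose that the cube splits into $N$ parts such that $f_\sigma$ depends only on $\sigma_i$ on the $i$-th part. Suppose that flipping one bit changes $f_\sigma$ by a squared distance between $c\Delta$ and $C\Delta$, where $m\Delta\le1$. If the noiseless answers almost surely do not depend on $\sigma$, then $\mathfrak M(m,n;\Phi)\ge c'N\Delta$.*

Under these hypotheses only the labels depend on $\sigma$. The Kullback–Leibler divergence between neighboring hypotheses is therefore $\frac m2\|f_\sigma-f_{\sigma'}\|^2\le C/2$, as Assouad's lemma requires.
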